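# Specification Testing at the Detection Boundary of Monotone One-Factor Volatility Alternatives

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much power a residual-based specification test must lose because the form of the misspecification is unknown. We consider residuals whose left-over dependence is driven monotonically by one real factor, which may be a GARCH-type recursion or a latent Markov chain. The dynamics, the effect of the factor and the innovation law are otherwise arbitrary. We construct a single rank test with the following property. If any test, even one that knows the alternative, has non-trivial power with $N$ observations, then ours is consistent with $N(L\log N)^{O(1)}$ observations, where $L$ is the memory length. Under geometric forgetting, the loss is therefore polylogarithmic. Without the one-factor structure, every test loses a power of $N$. Within it, Ljung–Box and tail copula tests can require almost $N^2$ observations. The test establishes what is statistically possible and is not computationally practical.

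## 1 Motivation

A fitted volatility model is usually checked by testing whether its standardized residuals are independent and identically distributed (i.i.d.). Each diagnostic examines a few features of the residuals. Ljung and Box (1978) and Li and Mak (1994) use autocorrelations. Hoga (2021) observes that dependence confined to the extremes can disappear in such averages, and he uses the pre-asymptotic tail copula instead. He derives null distributions and shows by simulation that the gain in power can be large.

This leaves a basic question open. Any choice of features, thresholds and lags may overlook some form of volatility clustering. Is there one test that detects left-over volatility dynamics about as early as a test built for the true dynamics?

We give a positive answer for both standard types of volatility model. In an *observation-driven* model, volatility is a recursion in past observations, as in GARCH. In a *parameter-driven* model, it is a latent Markov chain, as in stochastic volatility and regime switching. We assume a single factor, monotonicity and fading memory, but no parametric form, smoothness or moments. Our test attains the detection boundary of every such family simultaneously, up to a polynomial in the memory length and $\log n$.

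There are two difficulties. First, the evidence need not lie in pairs, or in blocks of fixed length. For rare latent bursts it lies in patterns of length proportional to $\log n$, and there are too many such patterns to examine separately. Second, the usual approximation of a latent chain by finitely many regimes controls the absolute error. Near the null, the error must be small *relative to the dependence itself*, which may be of order $n^{-1/2}$. Our main tool is a compression of totally positive latent chains to polylogarithmically many regimes that preserves all conditional log odds ratios up to a small relative error.

The closest work is of three kinds.

- Omnibus diagnostics, such as those of Hong and Lee (2003), Ryabko and Astola (2006) and Li, Xu and Zhou (2026), are consistent against broad classes of fixed alternatives. Consistency does not compare sample sizes with those of the best test.
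- Donoho and Jin (2004) and Arias-Castro, Huang and Verzelen (2020) attain detection boundaries adaptively, for particular mixture families and independent observations.
- Geometric partitions for monotone laws go back to Birgé (1987) and are used for testing by Acharya, Daskalakis and Kamath (2015). Their size is exponential in the dimension, which here is the memory length.

We know of no earlier comparison with the best test that holds over a nonparametric class of GARCH-type or latent alternatives. We borrow Birgé's comparison of neighboring cells in Lemma 1. Lemma 2 is a version of the quantization bounds of Bhatt et al. (2021) and Pensia, Jog and Loh (2024). Lemma 3 adapts the rounding of monotone branching programs of Gopalan, Klivans and Meka (2010). The compression in Lemma 4 is, to our knowledge, new.

Section 2 presents the test and the main theorems. Section 3 compares it with Portmanteau-type tests, and Section 4 concludes. The Appendix verifies the assumptions for standard models and contains all proofs.

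## 2 Main Results

### 2.1 Location–Scale Model and Left-Over Dynamics

Consider the model
$$Y_t=\mu_t(\theta^\circ)+\sigma_t(\theta^\circ)\varepsilon_t \tag{1}$$
and put $X_t=|\varepsilon_t|$. We treat $X_1,\dots,X_n$ as observed until Corollary 1. The null hypothesis is
$$H_0:\ \text{the }X_t\text{ are i.i.d. with some continuous distribution.}$$
Under the alternative, $\{X_t\}$ is strictly stationary with marginal law $F$, and its finite-dimensional laws have Lebesgue densities. Its law may depend on $n$.

For finite measures, let $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. Let $K_\infty$ be the conditional law of $X_0$ given $X_{-1},X_{-2},\dots$. We measure the left-over dependence by
$$\delta^2=\mathrm E\,H^2(K_\infty,F).$$
Let $\beta(L)$ be the absolute regularity coefficient between $\{X_t\}_{t\le0}$ and $\{X_t\}_{t>L}$.

**Assumption 1** (memory $L=L_n$). We have $\beta(L)\le n^{-2}$, and there is a transition density $K$ from $\mathbb R^L$ to $\mathbb R$ with
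$$\mathrm E\,H^2\big(K_\infty,K(X_{-L},\dots,X_{-1})\big)\le n^{-2}.$$

For laws with densities $p_1,p_2$, write $P_1\preceq P_2$ if $p_1(y')p_2(y)\le p_1(y)p_2(y')$ for all $y\le y'$. This is the likelihood ratio order. A function $q\ge0$ is multivariate totally positive (MTP$_2$) if $q(u)q(v)\le q(u\wedge v)q(u\vee v)$ for all $u,v$. Products of MTP$_2$ functions are MTP$_2$, and so are their integrals over some of the coordinates (Karlin and Rinott, 1980).

**Assumption 2** (one monotone factor). One of the following holds.

**(OD)** $K(x)=K_{s(x)}$, where $K_s\preceq K_{s'}$ for $s\le s'$. Here $s(x)=s_L$, with $s_0$ a constant and $s_d=G_d(s_{d-1},x_d)$. Each $G_d$ is non-decreasing in its first argument. In its second argument it is either non-decreasing throughout or non-increasing throughout.

**(PD)** There is a real process $\{S_t\}$, jointly stationary with $\{X_t\}$, such that the following holds. Given $(S_u,X_{u-1})_{u\le t}$, the pair $(X_t,S_{t+1})$ has density $q(S_t,\cdot,\cdot)$ with respect to the product of Lebesgue measure and a $\sigma$-finite measure, and $q$ is MTP$_2$. The kernel $K$ is the conditional law of $X_0$ given $X_{-L},\dots,X_{-1}$.

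Condition (OD) allows arbitrary monotone news impact curves and all additive indices $\sum_d\psi_d(x_d)$ with monotone $\psi_d$. Condition (PD) allows every latent chain with an MTP$_2$ transition density under which the law of $X_t$ increases with $S_t$ in the order $\preceq$. Appendix A verifies both assumptions with $L=O(\log n)$ for GARCH(1,1) and stochastic volatility dynamics.

Throughout, we write
$$m=L+1,\qquad z=L\log n .$$

### 2.2 The Benchmark

A test that knows the alternative needs about $\delta^{-2}$ observations.

**Proposition 1.** *Let $N=N_n\le n$.*

*(i) If $N\delta^2\to0$, the total variation distance between the law of $(X_1,\dots,X_N)$ and $F^{\otimes N}$ tends to zero.*

*(ii) If Assumption 1 holds and $N\delta^2\ge z^4$, there is a test based on $N$ observations, depending on the alternative, whose level tends to zero and whose power tends to one.*

### 2.3 A Test Based on Matrix-Product Events

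Put $W=\lceil z^{13}\rceil$. Let $\mathcal A_L$ consist of all sets
$$A=\big\{x\in\mathbb R^{m}:\ [M_1(x_1)M_2(x_2)\cdots M_m(x_m)]_{11}>0\big\},$$
where each $M_d$ takes values in the real $W\times W$ matrices and is constant on each of at most $W$ intervals that partition $\mathbb R$. The joint exceedances that define the tail copula correspond to $1\times1$ matrices. Larger matrices can count exceedances, follow a recursion or run a filter.

Cut the sample into $\ell=\lfloor n/(2m^2)\rfloor$ stretches of length $2m^2$. In stretch $i$, let $V_i$ collect the first $m$ observations, and let $V_i'$ collect those in positions $2m,3m,\dots,(m+1)m$. Let $N_A$ and $N_A'$ count the $V_i$ and the $V_i'$ that fall in $A$. Define
$$T_L=\sup_{A\in\mathcal A_L}\Big(\sqrt{N_A}-\sqrt{N_A'}\Big)^2,\qquad \mathcal T_n=\max_{1\le L\le n^{1/45}}\frac{T_L}{(L\log n)^{41}} .$$
We reject when $\mathcal T_n>1$. No threshold, lag order or model class has to be chosen.

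**Theorem 1.**

*(i) Under $H_0$, $\mathrm P\{\mathcal T_n>1\}\to0$.*

*(ii) Under Assumptions 1–2, if $n\delta^2\ge(L\log n)^{45}$, then $\mathrm P\{\mathcal T_n>1\}\to1$.*

*(iii) Under Assumptions 1–2, suppose that some sequence of tests based on $N$ observations has power exceeding its size under $F^{\otimes N}$ by a fixed positive amount. If $n/\{N(L\log n)^{45}\}\to\infty$, then $\mathrm P\{\mathcal T_n>1\}\to1$.*

The competitor in (iii) may be the Neyman–Pearson test, which knows the factor dynamics and $F$. If $L=n^{o(1)}$, then every family satisfying Assumptions 1–2 has detection boundary $\delta^2=n^{-1+o(1)}$, and $\mathcal T_n$ attains it.

**Remark 1.** The statistic depends only on ranks, so its null law is free of $F$ and yields tests of exact level $\alpha$. By (i), their critical values are eventually at most one. Parts (ii) and (iii) therefore apply to these tests as well.

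Theorem 1 rests on the following result. Let $P$ be the law of $(X_{-L},\dots,X_0)$, let $Q=F^{\otimes m}$, and put
$$\eta=\sup_{A\in\mathcal A_L}\Big|\sqrt{P(A)}-\sqrt{Q(A)}\Big| .$$

**Theorem 2.** *There are absolute constants $C$ and $n_0$ such that, under Assumptions 1–2 with $n\ge n_0$ and $L\le n^{1/45}$,*
$$\delta^2\le C(L\log n)^2\,(\eta^2+L/n).$$

Thus one matrix-product event captures the dependence on the entire past, up to the stated factor.

We now turn to estimated parameters. Fix the law of the innovations. Let $\mathrm P_{n,\theta}$ be the law of the data when (1) is run with parameter $\theta\in\mathbb R^p$ from fixed initial values, which are also used to compute residuals.

**Corollary 1.** *Suppose that $\mathrm P_{n,\theta^\circ}$ is contiguous with respect to $\mathrm P_{n,\theta_n}$ whenever $\theta_n=\theta^\circ+O(n^{-1/2})$. Let $\widehat\theta$ be any $\sqrt n$-consistent estimator, rounded to the grid $n^{-1/2}\mathbb Z^p$. Then Theorem 1 remains true when $\mathcal T_n$ is computed from the absolute residuals at $\widehat\theta$.*

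Under $H_0$, this contiguity follows from local asymptotic normality; see Drost, Klaassen and Werker (1997). Under the alternative it is an additional assumption.

### 2.4 The Limits of Adaptation

A power of $L$ cannot be avoided in Theorem 1(ii). More importantly, monotonicity alone is not enough.

**Theorem 3.** *Let $\psi_n$ be any tests of level $\alpha$ for $H_0$. In each of the following cases there are alternatives against which the power of $\psi_n$ is at most $\alpha+o(1)$.*

*(i) Given $L\to\infty$ with $L\le n^{1/10}$, and $\omega_n=o(\sqrt L)$, the alternatives satisfy Assumption 1 and (OD), and $n\delta^2\ge\omega_n$.*

*(ii) The alternatives satisfy Assumption 1 with $L=O(\log n)$, the law $K_\infty$ increases in the order $\preceq$ in every past observation, and $n\delta^2\ge n^{1/50}$.*

By Proposition 1, a tailored test detects the alternatives in (ii) with $n^{49/50+o(1)}$ observations. Without the one-factor structure, every test therefore loses a power of the sample size.

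## 3 Comparison with Portmanteau-Type Tests

Two regimes suffice to separate $\mathcal T_n$ from the usual diagnostics. Let $\{Z_t\}$ be a stationary chain on $\{0,1\}$ that enters state 1 with probability $r=n^{-1/2}/\log n$ and stays there with probability $\varrho$. Let $B_t$ be fair bits and $U_t$ uniform on $(0,1)$, all independent of each other and of the chain. Put
$$X_t=\max(B_t,Z_t)+U_t,\qquad X_t'=B_t+U_t .$$
The $X_t'$ are i.i.d., while the $X_t$ have rare bursts of values in the upper half of their range.

The estimator $\widehat\Lambda_n^{(d)}(x,y)$ of Hoga (2021) is $1/k$ times the number of $t$ for which $X_t$ is among the $\lfloor kx\rfloor$ largest observations and $X_{t-d}$ is among the $\lfloor ky\rfloor$ largest.

**Proposition 2.** *For each $\epsilon>0$ there is $\varrho<1$ such that Assumption 1 and (PD) hold with $L=O(\log n)$, and $\delta^2\ge n^{-1/2-\epsilon}$ for large $n$.*

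*However, for fixed $d$ and any $k\to\infty$ with $k/n\to0$, replacing $\{X_t\}$ by $\{X_t'\}$ changes $\sqrt n\,\widehat\Lambda_n^{(d)}(x,y)$ by $o_{\mathrm P}(1)$, uniformly in $0<x,y\le2$. The same holds for $\sqrt n$ times the lag-$d$ sample autocorrelation of the squares.*

With $n$ observations, the Ljung–Box statistic and both tail copula statistics thus behave as under the null, whatever the choice of $k$. By Theorem 1, our test is already consistent with $n^{1/2+2\epsilon}$ observations.

## 4 Conclusion

For monotone one-factor alternatives with geometric forgetting, ignorance of the left-over dynamics costs only logarithmic factors in the sample size. This fails under monotonicity alone, and standard Portmanteau-type tests do not achieve it.

The result has clear limits. The exponent 45 is not optimized, so the guarantee says nothing at realistic sample sizes, and we know no efficient way to compute $\mathcal T_n$. Assumption 2 concerns the residual process itself. A misspecified filter can leave residuals with several factors, and we do not claim to cover the simulation designs of Hoga (2021). Finding an efficient test and treating several factors remain open problems.

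## References

Acharya J, Daskalakis C, Kamath G. 2015. Optimal testing for properties of distributions. arXiv:1507.05952.

Arias-Castro E, Huang R, Verzelen N. 2020. Detection of sparse positive dependence. *Electronic Journal of Statistics* **14**. arXiv:1811.07105.

Bhatt A, Nazer B, Ordentlich O, Polyanskiy Y. 2021. Information-distilling quantizers. *IEEE Transactions on Information Theory* **67**.

Birgé L. 1987. On the risk of histograms for estimating decreasing densities. *Annals of Statistics* **15**.

Donoho D, Jin J. 2004. Higher criticism for detecting sparse heterogeneous mixtures. *Annals of Statistics* **32**.

Drost FC, Klaassen CAJ, Werker BJM. 1997. Adaptive estimation in time-series models. *Annals of Statistics* **25**.

Gopalan P, Klivans A, Meka R. 2010. Polynomial-time approximation schemes for knapsack and related counting problems using branching programs. arXiv:1008.3187.

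Hoga Y. 2021. Extremal dependence-based specification testing of time series. arXiv:2108.01910.

Hong Y, Lee TH. 2003. Diagnostic checking for the adequacy of nonlinear time series models. *Econometric Theory* **19**.

Ingster YI, Suslina IA. 2003. *Nonparametric Goodness-of-Fit Testing under Gaussian Models*. Springer.

Karlin S, Rinott Y. 1980. Classes of orderings of measures and related correlation inequalities I. *Journal of Multivariate Analysis* **10**.

Li M, Xu Y, Zhou Z. 2026. Testing for serial independence via auto Hilbert–Schmidt independence criterion. arXiv:2605.22025.

Li WK, Mak TK. 1994. On the squared residual autocorrelations in non-linear time series with conditional heteroskedasticity. *Journal of Time Series Analysis* **15**.

Ljung GM, Box GEP. 1978. On a measure of lack of fit in time series models. *Biometrika* **65**.

Pensia A, Jog V, Loh PL. 2024. Communication-constrained hypothesis testing: Optimality, robustness, and reverse data processing inequalities. *IEEE Transactions on Information Theory* **70**.

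Ryabko B, Astola J. 2006. Universal codes as a basis for time series testing. *Statistical Methodology* **3**.

Warren HE. 1968. Lower bounds for approximation by nonlinear manifolds. *Transactions of the American Mathematical Society* **133**.

## Appendix A: GARCH and Stochastic Volatility Models

Let the $\zeta_t$ be i.i.d. with unit second moment, and let $\log|\zeta_t|$ have a log-concave density $f_0$. This covers normal and standardized Student laws. The law of $\sigma|\zeta_t|$ then increases with $\sigma$ in the order $\preceq$, and it is Lipschitz in $\log\sigma$ in total variation. Fix $\varrho<1$. Constants in this appendix depend only on $f_0$ and $\varrho$.

*GARCH(1,1).* Let $X_t=\sigma_t|\zeta_t|$ and $\sigma_t^2=\omega+aX_{t-1}^2+b\sigma_{t-1}^2$, with $\omega>0$, $a,b\ge0$ and $a+b\le\varrho$. The recursion started at $\omega$ and run for $L$ steps satisfies (OD). It differs from $\sigma_0^2$ by $b^L(\sigma_{-L}^2-\omega)$, so the expectation in Assumption 1 is at most $C\varrho^L$.

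To bound $\beta(L)$, run two independent stationary starts with common innovations for $L$ steps. The mean difference of their variances is then at most $C\omega\varrho^L$. From then on, couple the observations maximally. While they agree, the difference shrinks by the factor $b$ at each step. Hence $\beta(L)\le C\varrho^L$.

*Stochastic volatility.* Let $X_t=e^{S_t}|\zeta_t|$, where $S_t$ is a centered Gaussian AR(1) process with coefficient $\phi\in[0,\varrho]$ and variance at most one. Then (PD) holds and $\beta(L)\le C\varrho^L$.

Condition on $S_{-L}=s$ and on $X_{-L+1},\dots,X_{-1}$. Up to a factor depending only on $s$, the density of the latent path is MTP$_2$ jointly in $s$ and the path. By log-concavity, the density of $(S_t-\phi^{t+L}s)_t$ is likewise MTP$_2$ jointly with $-s$. Raising $s$ by $h$ therefore raises each quantile of $S_0$ by an amount in $[0,\phi^Lh]$. Both $K_\infty$ and $K$ are mixtures over $s$ of the resulting laws of $X_0$. So their mean total variation distance is at most $C\varrho^L$.

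In both cases, Assumption 1 holds with $L=O(\log n)$.

## Appendix B: Proofs of Theorem 1, Proposition 1 and Corollary 1

From here on, $C$ and $c$ are positive absolute constants, and $n$ is large. Recall that $H$ is a metric, that $H^2$ is jointly convex, and that $H$ decreases under measurable maps.

**Proof of Theorem 1.** (i) We first count the subsets that $\mathcal A_L$ cuts from at most $n$ points. There are at most $(n+1)^{mW}$ ways to assign their coordinates to steps. For each assignment, membership is decided by the signs of at most $n$ polynomials of degree $m$ in $mW^3$ matrix entries. By Warren (1968), $n$ polynomials of degree $m$ in $v$ variables have at most $(Cmn)^v$ sign patterns. The number of subsets is therefore at most $\exp(Cz^{40})$.

Under $H_0$, condition on the unordered pairs $\{V_i,V_i'\}$. Their orders are independent and uniform. For a fixed $A$, Hoeffding's inequality gives
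$$\mathrm P\Big\{\big(\sqrt{N_A}-\sqrt{N_A'}\big)^2>x\Big\}\le\mathrm P\big\{(N_A-N_A')^2>x(N_A+N_A')\big\}\le2e^{-x/2}. \tag{B.1}$$
Hence $\mathrm P\{T_L>z^{41}\}\le2\exp(Cz^{40}-z^{41}/2)$. The sum over $L$ tends to zero.

(ii) Since $\delta^2\le2$, we have $L\le n^{1/45}$. By Theorem 2, $\eta^2\ge cz^{43}/n$. So some $A\in\mathcal A_L$ satisfies
$$\ell\big(\sqrt{P(A)}-\sqrt{Q(A)}\big)^2\ge cz^{41}\log^2n .$$
The blocks $V_i$ and the entries of the $V_i'$ are separated by at least $L$ omitted observations. Up to total variation $n\beta(L)\le1/n$, we may thus take the $V_i$ i.i.d. with law $P$ and the $V_i'$ i.i.d. with law $Q$. Then
$$\mathrm E\big(\sqrt{N_A}-\sqrt{\ell P(A)}\big)^2\le1,\qquad \mathrm E\big(\sqrt{N_A'}-\sqrt{\ell Q(A)}\big)^2\le1. \tag{B.2}$$
Consequently $T_L>z^{41}$ with probability tending to one.

(iii) Proposition 1(i), applied along subsequences, gives $\liminf N\delta^2>0$. Now use (ii). ∎

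**Proof of Proposition 1.** (i) Let $k_t$ be the conditional density of $X_t$ given $X_1,\dots,X_{t-1}$, let $f$ be the density of $F$, and put $h_t=H(k_t,f)$. By convexity, $\mathrm Eh_t^2\le\delta^2$. The variable $\xi_t=\{f(X_t)/k_t(X_t)\}^{1/2}-1$ has conditional mean $-h_t^2/2$ and conditional second moment at most $h_t^2$. Hence $\sum_{t\le N}\xi_t$ and $\sum_{t\le N}\xi_t^2$ tend to zero in probability. The likelihood ratio $\prod_{t\le N}(1+\xi_t)^2$ therefore tends to one in probability, which proves the claim.

(ii) Let $\mu$ be the law of $(X_{-L},\dots,X_{-1})$. By Assumption 1 and convexity, $H(P,\mu\otimes K)\le1/n$. Hence
$$\delta\le 1/n+H(\mu\otimes K,\mu\otimes F)\le2/n+2H(P,Q).$$
Lemma 2 below gives an event $A$ with $(\sqrt{P(A)}-\sqrt{Q(A)})^2\ge c\delta^2/\log n$. Form $N_A$ and $N_A'$ from $N$ observations, and reject if $(\sqrt{N_A}-\sqrt{N_A'})^2>z$. The level tends to zero by (B.1). The power tends to one by (B.2), because $N\delta^2/(m^2\log n)\ge cz^2$. ∎

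**Proof of Corollary 1.** We use Le Cam's discretization argument. Under $\mathrm P_{n,\theta_n}$, the residuals at $\theta_n$ are the innovations. So the wrong decision at $\theta_n$ has vanishing probability under $\mathrm P_{n,\theta_n}$, and by contiguity also under $\mathrm P_{n,\theta^\circ}$. With probability arbitrarily close to one, $\widehat\theta$ lies in a set of boundedly many grid points within $O(n^{-1/2})$ of $\theta^\circ$. A union bound completes the proof. ∎

## Appendix C: Proof of Theorem 2

Let $\mu$ be the law of $(X_{-L},\dots,X_{-1})$, let $\Pi=F^{\otimes L}$, and put $\kappa=\eta^2+L/n$. Replacing $P$ by $\mu\otimes K$ changes $\eta$ by at most $1/n$, so we assume $P=\mu\otimes K$.

Cut $\mathbb R$ at the quantiles of $F$ whose levels have logit $i/m$, for integers $|i|\le\lceil m\log n\rceil$. This gives consecutive cells $I_1,\dots,I_J$ with $J\le Cz$. Their masses $p_j=F(I_j)$ satisfy
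$$p_j\ge n^{-2},\qquad p_1,p_J\le1/n,\qquad p_j\le e^{1/m}p_{j\pm1}\quad(1<j<J). \tag{C.1}$$
A bar over a law denotes the induced law of the cell indices. Put $\bar\eta=H(\bar P,\bar Q)$. We often use that, for discrete laws $\lambda,\lambda'$ and $0\le u_j\le2$,
$$\sum_ju_j\lambda_j\le2\sum_ju_j\lambda_j'+4H^2(\lambda,\lambda'). \tag{C.2}$$
This follows from $\lambda_j\le2\lambda_j'+2(\sqrt{\lambda_j}-\sqrt{\lambda_j'})^2$.

The proof requires three propositions.

**Proposition 3.** *Under (OD), some law $\nu$ satisfies $\int H^2(K(x),\nu)\,\mu(dx)\le Cz^2\kappa$.*

**Proposition 4.** *Under (PD), some law $\nu$ satisfies $\int H^2(K(x),\nu)\,\mu(dx)\le CL^2(\bar\eta^2+L/n)$.*

**Proposition 5.** *Under (PD), $\bar\eta^2\le C(\eta^2\log n+1/n)$.*

**Proof of Theorem 2.** In either case, the propositions and Assumption 1 give $\mathrm EH^2(K_\infty,\nu)\le Cz^2\kappa$. Since $F=\mathrm EK_\infty$, convexity gives the same bound for $H^2(F,\nu)$. The triangle inequality completes the proof. ∎

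### C.1 Proofs of Propositions 3–5

The four lemmas stated here are proved in Appendix C.2.

**Lemma 1.** *Let $P_1,P_2,P_3$ be laws on $\mathbb R$.*

*(a) If $P_1\preceq P_2\preceq P_3$, then $H(P_1,P_2)$ and $H(P_2,P_3)$ are at most $H(P_1,P_3)$.*

*(b) If $P_1\preceq P_2$, then $H^2(P_1,P_2)\le C\{H^2(\bar P_1,p)+H^2(\bar P_2,p)+1/n\}$.*

**Lemma 2.** *Let $R,R'$ be measures whose masses sum to at most 4. Let $\eta_0$ be the supremum of $|\sqrt{R(A)}-\sqrt{R'(A)}|$ over the upper and lower level sets $A$ of their density ratio. Then $H^2(R,R')\le2\eta_0^2\log n+4/n$.*

**Lemma 3.** *Under (OD), let $E$ be $\{s(x)\ge u\}$ or $\{s(x)\le u\}$. There are sets $A^-\subset E$ and $A^+$ such that*
$$\mu(E\setminus A^+)\le2L/n,\qquad \Pi(A^+)\le C\{\Pi(A^-)+L/n\},$$
*and $A^\pm\times I\in\mathcal A_L$ for every interval $I$.*

**Proof of Proposition 3.** We may assume that $\kappa$ is below a small absolute constant. For $A=A^\pm$ we have $|\sqrt{\mu(A)}-\sqrt{\Pi(A)}|\le\eta$. Lemma 3 therefore yields
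$$\mu(E)\le C\{\mu(A^-)+\kappa\}. \tag{C.3}$$
Let $P_A$ be the law of the last coordinate given that the first $L$ lie in $A$. Applying the definition of $\eta$ to each $A\times I_j$ and to $A\times\mathbb R$ gives
$$\mu(A)H^2(\bar P_A,p)\le4J\eta^2. \tag{C.4}$$

Let $u_0$ be a $\mu$-median of $s(x)$, and put $\nu=K_{u_0}$. Fix $u\ge u_0$. Take $A\subset\{s\ge u\}$ and $A'\subset\{s\le u_0\}$ from Lemma 3. By (C.3), $\mu(A')\ge c$. Also $\mu(A)\ge c\,\mu\{s\ge u\}$, provided that $\mu\{s\ge u\}\ge C\kappa$.

In that case $P_{A'}\preceq\nu\preceq K_u\preceq P_A$. Lemma 1 and (C.4) give
$$H^2(K_u,\nu)\le H^2(P_{A'},P_A)\le\frac{CJ\kappa}{\mu\{s\ge u\}} .$$
If $\mu\{s\ge u\}<C\kappa$, the outer inequality holds trivially, since $H^2\le2$.

Evaluated at $u=s(x)$ with $x\sim\mu$, the denominator is stochastically at least uniform. Integrating the minimum of the bound and 2 gives at most $CJ\kappa\log n$, because $\kappa\ge1/n$. The region $s(x)\le u_0$ is symmetric. ∎

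**Proof of Proposition 4.** The density of $P$ is MTP$_2$. For $a\in\{1,\dots,J\}^L$ with $\bar\mu(a)>0$, let $P_a$ be the law of the last coordinate given that the first $L$ lie in cell $a$. Put $e_a=H^2(\bar P_a,p)$. If $\bar\mu(a)=0$ or $a$ is out of range, put $e_a=2$ and let $P_a$ be arbitrary. We have
$$\sum_a\bar\mu(a)e_a=H^2(\bar P,\bar\mu\otimes p)\le4\bar\eta^2 ,$$
so (C.2) gives $\sum_a\bar\Pi(a)e_a\le12\bar\eta^2$.

Let $a\pm\mathbf 1$ denote the shift of all coordinates by one, and put $\Phi_a=e_{a-\mathbf 1}+e_a+e_{a+\mathbf 1}+1/n$. By (C.1), $\bar\Pi(a)\le e\,\bar\Pi(a\pm\mathbf 1)$ unless $a$ involves an end cell. Hence
$$\sum_a\bar\Pi(a)\Phi_a\le C(\bar\eta^2+L/n). \tag{C.5}$$

By total positivity, $P_a\preceq P_{a'}$ for $a\le a'$. Moreover, $P_{a-\mathbf 1}\preceq K(x)\preceq P_{a+\mathbf 1}$ for $\mu$-almost every $x$ in cell $a$. Lemma 1 gives
$$H^2(K(x),P_a)\le C\Phi_a,\qquad H^2(P_a,P_{a'})\le C(\Phi_a+\Phi_{a'}),$$
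where the second bound holds when $a$ and $a'$ differ in one coordinate. Both bounds are trivial if one of the cells involved is null or out of range.

Draw $a,a'$ independently from $\bar\Pi$, and pass from one to the other by changing one coordinate at a time. Every intermediate index has law $\bar\Pi$. By (C.5),
$$\mathrm EH^2(P_a,P_{a'})\le CL^2(\bar\eta^2+L/n).$$
Fix $a'$ for which the average over $a$ obeys this bound, and put $\nu=P_{a'}$. On cell $a$, $H^2(K(x),\nu)$ is at most $u_a=\min\{2,\,C\Phi_a+2H^2(P_a,\nu)\}$. By (C.2), $\sum_a\bar\mu(a)u_a\le2\sum_a\bar\Pi(a)u_a+4\bar\eta^2$, which proves the claim. ∎

For the last lemma, a *rectangle* consists of four words $y^{00},y^{01},y^{10},y^{11}\in\{1,\dots,J\}^m$ that agree outside two positions. The superscripts select a lower or a higher letter in each of these positions. For a positive law $R$, write $R^{ij}=R(y^{ij})$. The log odds ratio of the rectangle is
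$$\lambda(R)=\log\frac{R^{00}R^{11}}{R^{01}R^{10}} .$$

**Lemma 4** (compression). *Let $\Gamma\ge1$ and*
$$P^*(y)=\int_{(0,1)^{m+1}}\prod_{d=1}^mq_d(s_{d-1},y_d,s_d)\,ds .$$
*Suppose that the $q_d$ are MTP$_2$ transition densities under which every $s_d$ is uniform, and that*
$$q_d(s,y,s')\ge e^{-\Gamma/m}\sum_{y'}q_d(s,y',s').$$
*For $0<\epsilon\le c/m$ there is a law $\tilde P(y)=\tilde M_1(y_1)\cdots\tilde M_m(y_m)$, with matrices of dimension at most $C(\Gamma/\epsilon)^2$, such that $|\log(\tilde P/P^*)|\le m\epsilon$ and, for every rectangle,*
$$|\lambda(\tilde P)-\lambda(P^*)|\le Cm\epsilon\,\lambda(P^*)+Cme^{-4\Gamma}.$$

**Proof of Proposition 5.** *Step 1: compression.* The randomized probability integral transform makes the latent states uniform and preserves total positivity. Replace each observation by its cell index. Then, independently at each position, replace the index $j$ by $j'$ with probability proportional to $n^{-3|j-j'|}$. Both operations are given by MTP$_2$ kernels. The resulting law $P^*$ satisfies $H^2(P^*,\bar P)\le1/n$ and the conditions of Lemma 4 with $\Gamma=4mJ\log n\le Cz^2$.

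Put $f=P^*/\bar Q$ and $\gamma=H(P^*,\bar Q)$, and let $\|\cdot\|$ be the norm of $L^2(\bar Q)$. Since $|\log f|\le\Gamma$, we have $|\log f|\le C\Gamma|\sqrt f-1|$. Thus $\|\log f\|\le C\Gamma\gamma$.

Apply Lemma 4 with $\epsilon=1/(m^2\Gamma\log n)$. The matrices have dimension at most $Cz^{12}$.

*Step 2: the error is small relative to $\gamma$.* Put $u=\log(P^*/\tilde P)$. Let $u_1$ be its orthogonal projection on the functions $\sum_dg_d(y_d)$, and let $v=u-u_1$. Then $\sup|v|\le2m^2\epsilon\le2/\log n$.

Let $\Delta_{ij}$ be the mixed second difference obtained by resampling coordinates $i$ and $j$ independently under $\bar Q$. The Hoeffding decomposition of $v$ has only terms of order two or more. Together with Jensen's inequality, this gives
$$\|v\|^2\le\sum_{i<j}\mathrm E(\Delta_{ij}u)^2 .$$
Since $\bar Q$ is a product measure, $|\Delta_{ij}\log f|$ is the log odds ratio of $P^*$ on the corresponding rectangle. Lemma 4 therefore gives
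$$|\Delta_{ij}u|\le Cm\epsilon|\Delta_{ij}\log f|+Cme^{-4\Gamma}.$$
The $L^2$ norm of $\Delta_{ij}\log f$ is at most $4\|\log f\|$. Hence
$$\|v\|\le Cm^2\epsilon\Gamma\gamma+1/n=C\gamma/\log n+1/n .$$

Define the measure $R=\tilde Pe^{u_1}=P^*e^{-v}$. Then
$$H^2(R,P^*)\le\sum_yP^*(y)v(y)^2\le2\|v\|^2+2\gamma^2\sup v^2\le\frac{C\gamma^2}{\log^2n}+\frac C{n^2}. \tag{C.6}$$

*Step 3: a separating event.* The factor $e^{u_1}$ can be absorbed into the matrices $\tilde M_d$. For any real $t$, the function $\pm(R-t\bar Q)$ is then a matrix product with one more dimension. So all level sets of $R/\bar Q$, viewed as subsets of $\mathbb R^m$, belong to $\mathcal A_L$. On each of them,
$$\Big|\sqrt{R(A)}-\sqrt{\bar Q(A)}\Big|\le\eta+H(R,P^*)+H(P^*,\bar P).$$
We have $H^2(P^*,\bar P)\le6mn^{-3}\le n^{-2}$. Lemma 2 and (C.6) thus give
$$\gamma^2\le2H^2(R,\bar Q)+2H^2(R,P^*)\le C\eta^2\log n+C\gamma^2/\log n+C/n .$$
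For large $n$, the middle term is absorbed on the left. Finally, $\bar\eta\le\gamma+1/n$. ∎

### C.2 Proofs of Lemmas 1–4

**Proof of Lemma 1.** (a) Let $f_i$ be the densities. Let $\phi$ be a non-decreasing version of $\sqrt{f_3/f_2}$, truncated to $[1/j,j]$. The likelihood ratio order implies the stochastic order, so
$$2\int\sqrt{f_1f_3}\le\int(f_1\phi+f_3/\phi)\le\int(f_2\phi+f_3/\phi).$$
As $j\to\infty$, the right side tends to $2\int\sqrt{f_2f_3}$ by dominated convergence. Thus $H(P_2,P_3)\le H(P_1,P_3)$. The other inequality follows by reflection.

(b) Put $\xi=(P_1+P_2)/2$, and let $w\in[0,2]$ be a non-decreasing version of $dP_2/d\xi$. Then $H^2(P_1,P_2)=\int\Psi(w)\,d\xi$, where $\Psi(w)=(\sqrt w-\sqrt{2-w})^2\le2$. The function $\Psi$ first decreases and then increases.

Let $w_j$ be the $\xi$-average of $w$ on $I_j$, or any value of $w$ there if $\xi(I_j)=0$. On an inner cell, $\Psi(w)\le\Psi(w_{j-1})+\Psi(w_{j+1})$. Use (C.2), then (C.1), then (C.2) again:
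$$H^2(P_1,P_2)\le C\Big\{\sum_jp_j\Psi(w_j)+H^2(\bar\xi,p)+\frac1n\Big\}\le C\Big\{\sum_j\bar\xi_j\Psi(w_j)+H^2(\bar\xi,p)+\frac1n\Big\}.$$
The last sum equals $H^2(\bar P_1,\bar P_2)$. The triangle inequality and convexity finish the proof. ∎

**Proof of Lemma 2.** Let $r,r'$ be densities, and put $w=(\sqrt r-\sqrt{r'})^2/(r+r')\in[0,1]$. On $\{r>r'\}$, $w$ increases with $r/r'$. So $A=\{r>r',\,w\ge t\}$ is a level set, and
$$t\,(R+R')(A)\le\big(\sqrt{R(A)}-\sqrt{R'(A)}\big)^2\le\eta_0^2 .$$
The same holds on $\{r<r'\}$. Hence $(R+R')\{w\ge t\}\le\min(4,2\eta_0^2/t)$. Integrate over $t\in(0,1]$, splitting at $1/n$. ∎

**Proof of Lemma 3.** We treat $E=\{s\ge u\}$; the other case is symmetric. Use the grid of $F$-quantiles at levels $1/n,\dots,(n-1)/n$. Call $x$ interior if all its coordinates lie between the extreme grid points. The other points have $\mu$-measure at most $2L/n$.

For interior $x$, let $x^+$ round each coordinate to the grid in the direction that raises $G_d$. Let $x^-$ round in the opposite direction. Put $E^\pm=\{x\text{ interior}:s(x^\pm)\ge u\}$. Then $E^-\subset E$, and $E^+$ contains the interior points of $E$. Shifting each coordinate by one grid interval shows that $\Pi(E^+)\le\Pi(E^-)+L/n$.

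Each of $E^\pm$ is decided by a recursion with finitely many states at each step. For a state $s$ after $d$ steps, let $\pi_d(s)$ be the probability of eventual acceptance when the remaining coordinates are i.i.d. with law $F$. It is non-decreasing in $s$. Group the states with $\pi_d\ge n^{-2}$ by the value of $\lfloor m\log(1/\pi_d)\rfloor$, and put all other states in one further group. There are at most $Cz$ groups.

After each step, replace the state by the largest one in its group (for $E^+$) or the smallest (for $E^-$). By monotonicity, the new recursions accept sets $A^+\supset E^+$ and $A^-\subset E^-$. Each replacement changes the mean of $\pi_d$ by at most a factor $e^{1/m}$ and an additive $n^{-2}$. A step of the recursion itself preserves this mean. Hence
$$\Pi(A^+)\le e\{\Pi(E^+)+Ln^{-2}\},\qquad\Pi(A^-)\ge\Pi(E^-)/e-Ln^{-2}.$$

Represent each step by its 0–1 transition matrix between groups, using the zero matrix outside the grid. From a given group, the next group is monotone in the observation. So each matrix is a step function with at most $Cz^2$ steps. It follows that $A^\pm\times I\in\mathcal A_L$. ∎

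**Proof of Lemma 4.** We compress one state $s_d$ at a time, for $d=1,\dots,m-1$, and ignore null sets of states.

*Step 1: the partition.* For a word $y$, let $a(s)$ and $b(s)$ be the conditional probabilities of $(y_1,\dots,y_d)$ and of $(y_{d+1},\dots,y_m)$ given $s_d=s$. Both lie in $[e^{-\Gamma},1]$, both are MTP$_2$ jointly in the letters and $s$, and $P^*(y)=\int ab$.

Let $a_{\min},b_{\min}$ belong to the word $(1,\dots,1)$, and $a_{\max},b_{\max}$ to $(J,\dots,J)$. The function
$$\tau=\log(a_{\max}/a_{\min})+\log(b_{\max}/b_{\min})$$
is non-decreasing, with values in $[-2\Gamma,2\Gamma]$.

Fix $s<s'$. By total positivity, the increment of $\log a$ lies between those of $\log a_{\min}$ and $\log a_{\max}$. The former is non-positive and the latter non-negative, since the $a$'s sum to one. The same holds for $b$. Thus, *for every word*, the increments of $\log a$ and $\log b$ are at most $\tau(s')-\tau(s)$ in absolute value.

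Split $(0,1)$ into at most $C\Gamma/\epsilon$ intervals on which $\tau$ varies by at most $\epsilon$. Subdivide each interval at the relative positions with logit $i\epsilon$, for $|i|\le\lceil8\Gamma/\epsilon\rceil$. This gives at most $C(\Gamma/\epsilon)^2$ pieces. The end pieces of the intervals have total length at most $2e^{-8\Gamma}$. Every other piece is at most $C\epsilon$ times as long as the part of its interval to its left, and likewise to its right.

In this proof, a bar denotes averaging over pieces. Replace $q_{d+1}$ by its average over the piece containing its first argument. This preserves total positivity, the uniform marginals and the lower bound on $q_{d+1}$. The new law is
$$\tilde P(y)=\int a\bar b=\int\bar ab=\int\bar a\bar b ,$$
so $|\log(\tilde P/P^*)|\le\epsilon$.

For a rectangle, let $D=P^{*00}P^{*11}-P^{*01}P^{*10}\ge0$, and define $\tilde D$ likewise. We claim that
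$$|\tilde D-D|\le C\epsilon D+Ce^{-6\Gamma}. \tag{C.7}$$

*Step 2: both positions on the same side.* Suppose both positions are at most $d$; the other case is symmetric. Then
$$D=\iint_{s<s'}b(s)b(s')\,(t_1+t_2-t_3-t_4)\,ds\,ds',$$
where
$$t_1=a^{00}(s)a^{11}(s'),\quad t_2=a^{11}(s)a^{00}(s'),\quad t_3=a^{01}(s)a^{10}(s'),\quad t_4=a^{10}(s)a^{01}(s').$$
Total positivity gives $t_3,t_4\le t_1$ and $t_3t_4\le t_1t_2$. Expanding $(t_1-t_3)(t_1-t_4)\ge0$ shows that $t_1+t_2\ge t_3+t_4$, as in the proof of the four functions theorem. The integrand is thus non-negative. Replacing $b$ by $\bar b$ changes $D$ by a factor within $e^{\pm2\epsilon}$, which gives (C.7).

*Step 3: positions on opposite sides.* Now $P^{*ij}=\int a^ib^j$. Write $a=a^0$, $b=b^0$, $\phi=a^1/a^0$ and $\psi=b^1/b^0$. The functions $\phi,\psi$ are non-decreasing and bounded by $e^\Gamma$. We have
$$D=\iint_{s<s'}a(s)a(s')\{\phi(s')-\phi(s)\}\;b(s)b(s')\{\psi(s')-\psi(s)\}\,ds\,ds' .$$
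The same formula holds for $\tilde D$, with each of the two factors averaged separately over the pair of pieces containing $(s,s')$. Pairs in the same piece contribute zero.

Let $\rho(ds)=\bar a\bar b\,ds$, with total mass $|\rho|\le1$, and define
$$V(\phi,\psi)=\iint_{s<s'}\{\phi(s')-\phi(s)\}\{\psi(s')-\psi(s)\}\,\rho(ds)\rho(ds')=|\rho|\int\phi\psi\,d\rho-\int\phi\,d\rho\int\psi\,d\rho .$$
All integrands above are non-negative. So $D$ is within a factor $e^{\pm4\epsilon}$ of $V(\phi,\psi)$, and $\tilde D$ is within the same factor of $V(\bar\phi,\bar\psi)$.

Let $o_I$ be the product of the oscillations of $\phi$ and $\psi$ on the piece $I$. Let $\rho_I^-$ and $\rho_I^+$ be the masses to the left and to the right of $I$. The difference of the two $V$'s is a sum of covariances within pieces, so
$$0\le V(\phi,\psi)-V(\bar\phi,\bar\psi)\le|\rho|\sum_I\rho(I)o_I .$$
On the other hand, $\{\phi(s')-\phi(s)\}\{\psi(s')-\psi(s)\}$ is at least the sum of $o_I$ over the pieces lying strictly between $s$ and $s'$. Hence
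$$V(\phi,\psi)\ge\sum_I\rho_I^-\rho_I^+o_I .$$

The density of $\rho$ varies by at most a factor $e^{2\epsilon}$ on each of the original intervals. For a piece that is not an end piece, this gives $\rho(I)\le C\epsilon\min(\rho_I^-,\rho_I^+)$, and so $|\rho|\rho(I)\le C\epsilon\rho_I^-\rho_I^+$. The end pieces contribute at most $2e^{-8\Gamma}e^{2\Gamma}$. This proves (C.7).

*Step 4: iteration.* We have $\lambda(P^*)=\log\{1+D/(P^{*01}P^{*10})\}$, and all word probabilities are at least $e^{-\Gamma}$. By (C.7) and the concavity of $\log(1+t)$,
$$|\lambda(\tilde P)-\lambda(P^*)|\le C\epsilon\lambda(P^*)+Ce^{-4\Gamma}.$$
The modified chain again satisfies the hypotheses of the lemma. Repeating the construction for each $d$ gives the stated bounds, since $m\epsilon\le c$.

In the final chain, $q_{d+1}$ depends on $s_d$ only through its piece. Integrating over pieces expresses $\tilde P$ as a product of matrices indexed by pieces. ∎

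## Appendix D: Proofs of Theorem 3 and Proposition 2

**Proof of Theorem 3.** We use the second moment method for random mixtures (Ingster and Suslina, 2003).

*Step 1: building blocks.* We need non-decreasing functions $\chi_1,\dots,\chi_R$ of $L_0\le n^{1/10}$ bits, with $\sum_i|\chi_i|\le n^{1/10}$. Under fair bits, they should have mean zero, variance one and covariances $c_{ij}\ge0$ with $\sum_jc_{ij}\le2$.

For (i), take $R=L_0=\lfloor L/7\rfloor$, and let $\chi_i$ be the $i$th bit, standardized.

For (ii), let $h$ be the largest even integer with $2^h\le n^{1/10}$. Take $L_0=16h$, split into $h$ groups of 16 positions. Choose $R=2^{h/2}$ sets, each containing one position from every group, with pairwise intersections of size at most $h/2$. A greedy choice succeeds, because each chosen set excludes at most $8^h$ of the $16^h$ candidates. Let $\chi_i$ be the standardized indicator that all bits in the $i$th set equal one. Then $|\chi_i|\le2^{h/2}$, and $0\le c_{ij}\le2^{-h/2}$ for $i\ne j$. Put $\omega_n=n^{1/50}$.

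In both cases $\omega_n=o(\sqrt R)$, and we may assume $\omega_n\ge1$.

*Step 2: the alternatives.* For $S\subset\{1,\dots,R\}$, put $g_S=n^{-1/2}\sum_{i\in S}\chi_i$, so that $|g_S|\le\gamma:=n^{-2/5}$. Let $\{B_t\}$ be the stationary binary chain with $\mathrm P\{B_t=1\mid\text{past}\}=(1+g_S)/2$, where $g_S$ is evaluated at the last $L_0$ bits. Let $X_t=B_t+U_t$ with independent uniform $U_t$.

The conditional law is increasing in each lag, and in case (i) it satisfies (OD). Two copies of the chain can be coupled in $L_0$ steps with probability at least $1-L_0\gamma$. So $\beta(7L_0)\le n^{-2}$, and Assumption 1 holds with any memory of at least $7L_0$.

Given the past, the next $L_0$ bits have density $1+O(L_0\gamma)$ with respect to fair bits. Hence $\delta^2\ge c\operatorname{Var}(g_S)\ge c|S|/n$.

*Step 3: the second moment.* Let $\mathcal L_S$ be the likelihood ratio with respect to i.i.d. uniform observations on $(0,2)$, and let $\mathrm E_0$ refer to that law. Put $w=g_Sg_{S'}$. With $\sigma=2B_t-1$,
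$$(1+\sigma g_S)(1+\sigma g_{S'})=(1+w)\Big(1+\sigma\,\frac{g_S+g_{S'}}{1+w}\Big).$$
Therefore $\mathrm E_0\mathcal L_S\mathcal L_{S'}\le(1+o(1))\,\mathrm E^*\exp(\sum_tw_t)$, where $\mathrm E^*$ refers to a binary chain with conditional bias $O(\gamma)$.

Split the times into residue classes modulo $L_0$. Within a class, the $w_t$ depend on disjoint consecutive blocks of bits, and
$$\mathrm E^*\big[e^{L_0w_t}\mid\text{earlier blocks}\big]\le1+L_0\mathrm E_0w+O(L_0^2\gamma^3).$$
Since $nL_0\gamma^3\to0$, Hölder's inequality gives, uniformly in $S$ and $S'$,
$$\mathrm E_0\mathcal L_S\mathcal L_{S'}\le(1+o(1))\exp\Big(\sum_{i\in S,\,j\in S'}c_{ij}\Big).$$

Let $S$ and $S'$ independently contain each index with probability $\pi=\omega_n^{1/2}R^{-3/4}$. Then $R\pi^2\to0$ and $R\pi/\omega_n\to\infty$. Average first over $S$, using $\sum_jc_{ij}\le2$ and $e^v-1\le4v$ on $[0,2]$. The mean of the exponential is at most
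$$\mathrm Ee^{8\pi|S'|}\le\exp\{R\pi(e^{8\pi}-1)\}\to1 .$$
So the mixture merges with a null law in total variation, and the average power of $\psi_n$ is at most $\alpha+o(1)$. Since $|S|\ge R\pi/2$ with probability tending to one, some such $S$ also has power at most $\alpha+o(1)$. For this $S$, $n\delta^2\ge\omega_n$. ∎

**Proof of Proposition 2.** The transition matrix of $\{Z_t\}$ is MTP$_2$ because $\varrho\ge r$, and the two observation laws are ordered by $\preceq$. So (PD) holds, and $\beta(L)\le\varrho^L$.

An observation below 1 reveals that $Z_t=0$, which makes earlier observations irrelevant. The last $L$ observations contain no such value with probability at most $\{(1+\varrho)/2\}^L$. Thus Assumption 1 holds with $L=O(\log n)$.

We may assume $\epsilon<1$. Let $N=\lceil n^{(1+\epsilon)/2}\rceil$ and $l=\lceil\log_2N+\log\log N\rceil$. Under $F^{\otimes N}$, a run of $l$ observations above 1 has probability at most $N\{1/2+O(r)\}^l\to0$. Under the alternative, each of $\lfloor N/l\rfloor$ disjoint stretches of length $l$ is such a run with conditional probability at least $r\varrho^l$. For $\varrho$ close enough to one, $Nr\varrho^l/l\to\infty$, so a run occurs with probability tending to one. Proposition 1(i) now gives $\liminf N\delta^2>0$, and hence $\delta^2\ge n^{-1/2-\epsilon}$ for large $n$.

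For the second claim, note that with probability tending to one, at least $2k$ of the $X_t'$ exceed $2-8k/n$. Let $E$ count the $t$ with $Z_t=1$ and $U_t>1-8k/n$. Then $E=O_{\mathrm P}(kr)$. For all $j\le2k$, the positions of the $j$ largest observations in the two samples differ in at most $2E$ places. Thus $\sqrt n\,\widehat\Lambda_n^{(d)}$ changes by at most $C\sqrt n\,E/k=o_{\mathrm P}(1)$, uniformly in $x$ and $y$.

Finally, the observations are bounded, and only $O_{\mathrm P}(nr)=o_{\mathrm P}(\sqrt n)$ of them differ between the two samples. This proves the claim for autocorrelations. ∎
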